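\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of $O(\sqrt T)$ Regret for Langevin Thompson Sampling\\ in Linear Quadratic Control, with a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim, Kim, Park and Yang stated an $O(\sqrt T)$ Bayesian regret bound for a Thompson sampling algorithm that learns linear quadratic regulators using preconditioned Langevin dynamics.
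We show that the statement needs a correction: on a scalar Gaussian example, the Bayesian regret of their algorithm is eventually at least $e^{\sqrt T}$.
We then give a short, elementary proof of the $O(\sqrt T)$ bound after adding one line to the algorithm, which draws a fresh sample when the state is very large and has finite expected total use.
The proof covers all dimensions and strongly log-concave noise, needs no stabilizing controller, and loses no logarithm.
For the unchanged algorithm, it gives the same rate outside an event of arbitrarily small probability, and in full expectation whenever the moments of the state grow polynomially.
\end{abstract}

\section{Introduction}

A controller for an unknown system must learn the dynamics while paying for its mistakes. Thompson sampling (TS) does this by drawing a model from the posterior and acting optimally for it. For the linear quadratic regulator (LQR) with non-Gaussian noise, exact posterior sampling is usually unavailable. Kim, Kim, Park and Yang~\cite{kim} use a preconditioned unadjusted Langevin algorithm (ULA) instead. They hold the $k$th sample for $k+1$ steps and perturb the last input of each such episode. Their main theorem~\cite[Theorem~5.2]{kim} asserts that the Bayesian regret is $O(\sqrt T)$.

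This rate has a simple explanation. After $k$ episodes, the perturbations have supplied information of order $k$ in every direction, so the sample has error of order $k^{-1/2}$. The excess cost per step is quadratic in this error. Each episode therefore costs $O(1)$, and there are $O(\sqrt T)$ episodes.

We turn this explanation into a proof. There is one real obstacle. A destabilizing sample can occur in episode $k$ with probability $e^{-Ck}$, and holding it for the whole episode can cost far more than $e^{Ck}$. For this reason \emph{the theorem of~\cite{kim} is false as stated}. We prove it for a slightly corrected algorithm, and we prove weaker statements for the original one.

\subsection{Related work}

\textbf{Certainty equivalence}: The quadratic dependence of the excess cost on the parameter error underlies the bounds of~\cite{mania,simchowitz,jedra}, and we take it from that literature. Wang and Janson~\cite{wang} obtain regret $O(\sqrt T)$ in probability, with no logarithm. They and Lu and Mo~\cite{lu} switch to a known stabilizing gain when a threshold is crossed. Our correction is in the same spirit, but switches to a fresh sample. Liu~\cite{liu} obtains sharp expected minimax rates under Gaussian noise without a common stabilizer, using a different, supervisory policy.

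\textbf{Optimism}: Abbasi-Yadkori and Szepesv\'ari~\cite{abbasi} bound the state without a stabilizing gain. They show that the model predicts well at all but boundedly many steps, and then solve a self-bounding inequality. We keep this plan, but replace their subspace construction by the determinant count familiar from linear bandits~\cite[Chapter~19]{lattimore}.

\textbf{Thompson sampling}: With Gaussian noise, $\sqrt T$ regret up to logarithms is known in the Bayesian~\cite{ouyang,gagrani} and frequentist~\cite{kargin} settings. The algorithm of~\cite{ouyang} ends an episode early when the determinant of the posterior covariance halves. The algorithm of~\cite{kim} has no rule of this kind.

\textbf{Comparison with~\cite{kim}}: We know of no other analysis of this Langevin algorithm. The argument in~\cite{kim} uses a coupling with the Langevin diffusion, It\^o calculus, vector and matrix self-normalized inequalities, covering arguments, and the subspace construction of~\cite{abbasi}. We need none of these, and we use no result of~\cite{kim}. We do borrow its idea of upgrading a polynomial bound on the state to a uniform one.

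\subsection{Contributions}

Three observations make the proof short.
\begin{enumerate}
\item The Langevin chain need not mix. A Gaussian tail bound and a Gaussian lower bound on its density suffice, and they also account for the rejection step.
\item The Cayley--Hamilton theorem cancels the state from a short combination of regressors. The preconditioner therefore grows whether or not the system is stable. This device is classical in the study of persistent excitation~\cite{lai,green}.
\item Comparing the determinant of the Gram matrix with its trace bounds the state polynomially.
\end{enumerate}
Apart from elementary probability, the upper bound uses only the Riccati equation and Burkholder's inequality. Its proof occupies Appendices~\ref{app:lip}--\ref{app:regret}. The counterexample, in Appendix~\ref{app:counter}, is not needed for it.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean or spectral norm, $|v|_P^2=v^\top Pv$, and $\|X\|_p=(\E|X|^p)^{1/p}$. Positive constants $c,C,C_p$ may change from line to line. They may depend on the parameters of the problem and of the algorithm, but never on time. Burkholder's inequality~\cite{burkholder} is used in the following form: martingale differences $X_j$ with values in a fixed finite-dimensional space satisfy
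\begin{equation}\label{eq:burk}
\Big\|\sum_j X_j\Big\|_p\le C_p\Big(\sum_j\|X_j\|_p^2\Big)^{1/2},\qquad p\ge2 .
\end{equation}

\subsection{Linear quadratic control}

The system is
\[
x_{t+1}=A_*x_t+B_*u_t+w_t=\Theta_*^\top z_t+w_t,\qquad x_1=0,
\]
where $x_t\in\R^n$, $u_t\in\R^{n_u}$, $z_t=(x_t,u_t)\in\R^d$ and $d=n+n_u$. A parameter $\Theta=[A\ B]^\top$ is identified with its vectorization $\theta\in\R^D$, where $D=dn$. The stage cost is $|x_t|_Q^2+|u_t|_R^2$, with known $Q\succeq0$ and $R\succ0$.

\begin{assumption}\label{ass:noise}
The $w_t$ are i.i.d., with mean zero and covariance $\mathbf W\succ0$. Their density $p_w$ is known and twice differentiable, and $\underline mI\preceq-\nabla^2\log p_w\preceq\overline mI$ for some $\underline m,\overline m>0$.
\end{assumption}

In particular, $w_t$ has moments of all orders. Put $m=\min\{\underline m,1\}$ and $M=\max\{\overline m,1\}$.

If $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is observable, the algebraic Riccati equation has a unique positive definite solution $P=P^*(\theta)$~\cite{bertsekas}. The optimal gain is $K(\theta)=-(R+B^\top PB)^{-1}B^\top PA$, and the optimal average cost is $J(\theta)=\tr(\mathbf WP)$. After completing the square, the Riccati equation reads
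\begin{equation}\label{eq:ric}
|x|_Q^2+|u|_R^2+|Ax+Bu|_P^2=|x|_P^2+|u-K(\theta)x|^2_{R+B^\top PB}\qquad\text{for all }x,u.
\end{equation}
Among these parameters, the admissible ones are, as in~\cite{kim},
\[
\cC=\{\theta:\ |\theta|\le S,\ |A+BK(\theta)|\le\rho,\ J(\theta)\le M_J\},\qquad 0<\rho<1 .
\]
The next fact is standard (compare~\cite{mania,simchowitz}). We prove it in Appendix~\ref{app:lip}.

\begin{lem}\label{lem:lip}
The maps $P^*$ and $K$ are bounded and Lipschitz on $\cC$.
\end{lem}

Hence $M_\rho:=\max\{1,\sup_{\theta,\theta'\in\cC}|A+BK(\theta')|\}$ is finite. When $M_\rho>1$, the gain of one admissible system may destabilize another.

\subsection{Bayesian regret}

\begin{assumption}\label{ass:prior}
The density $p_1=e^{-U_1}$ satisfies $\nabla^2U_1=\lambda I_D$ for some $\lambda\ge1$, and $p_1(\cC)>0$. The true parameter $\theta_*$ has law $p_1(\cdot\mid\cC)$ and is independent of the noise.
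\end{assumption}

The realized regret and the Bayesian regret are
\[
\cR_T=\sum_{t=1}^T\big(|x_t|_Q^2+|u_t|_R^2-J(\theta_*)\big),\qquad R(T)=\E\,\cR_T .
\]

\begin{rem}
The condition $\theta_*\in\cC$ is implicit in~\cite{kim}, whose proofs apply the bounds defining $\cC$ to $\theta_*$. It cannot be dropped. Under $p_1$ itself, with positive probability all singular values of $A_*+B_*K(\theta)$ exceed $2$ for every $\theta\in\cC$. Any algorithm that uses these gains then has expected cost at least $c4^T$ for $T\ge2$.
\end{rem}

\section{Online Learning Algorithm}

\subsection{The preconditioned sampler}

The sampler is exactly that of~\cite{kim}. Define
\[
U_t(\theta)=U_1(\theta)-\sum_{s<t}\log p_w(x_{s+1}-\Theta^\top z_s),\qquad
V_t=\lambda I_d+\sum_{s<t}z_sz_s^\top,\qquad P_t=I_n\otimes V_t .
\]
The $s$th observation contributes $(-\nabla^2\log p_w)\otimes z_sz_s^\top$ to the Hessian of $U_t$, so
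\begin{equation}\label{eq:hess}
mP_t\preceq\nabla^2U_t\preceq MP_t .
\end{equation}
Let $\mu_t\propto e^{-U_t}$ be the unrestricted posterior, and let $\hat\theta_t$ be its mode. Starting from $\hat\theta_t$, the ULA makes $N_t$ updates
\[
\theta\leftarrow\theta-\gamma_tP_t^{-1}\nabla U_t(\theta)+\sqrt{2\gamma_t}\,P_t^{-1/2}W,
\]
each with a fresh $W\sim\mathcal N(0,I_D)$. With $\bar\gamma=m/(16M^2)$ and $r_t=\min\{1,\lambda_{\min}(V_t)/t\}$, its parameters are
\[
\gamma_t=\bar\gamma r_t,\qquad N_t=\max\Big\{1,\Big\lceil\frac{4\log_2(1/r_t)}{m\gamma_t}\Big\rceil\Big\}.
\]
We use only two properties of this choice:
\begin{equation}\label{eq:step}
\gamma_t\le\bar\gamma,\qquad N_t\gamma_t\ge\bar\gamma/2 .
\end{equation}
The second holds because $\gamma_t\ge\bar\gamma/2$ if $r_t\ge1/2$, and $N_t\gamma_t\ge4/m$ otherwise.

Let $\tilde\mu_t$ be the law of the output. The chain is rerun until its output lies in $\cC$, which produces a sample $\vartheta_t\sim\tilde\mu_t(\cdot\mid\cC)$. For the analysis we define $\vartheta_t$ at every time $t$. The algorithm computes it only when it is used.

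\subsection{Algorithm}

Episode $k$ consists of the $k+1$ times $t_k\le t<t_{k+1}$, where $t_k=k(k+1)/2$.

\begin{assumption}\label{ass:nu}
The perturbations $\nu_t\in\R^{n_u}$ are centered, uniformly sub-Gaussian, and independent of each other and of all other sources of randomness. In each episode $k\ge2$ they vanish except at the last step, where their covariance is $\mathbf W'\succ0$.
\end{assumption}

\begin{algorithm}[h]
\caption{Langevin TS with threshold $H\in(0,\infty]$}\label{alg}
\begin{algorithmic}[1]
\For{$k=1,2,\ldots$ and $t=t_k,\ldots,t_{k+1}-1$}
\State $\tilde\theta_t\gets\vartheta_{t_k}$;
\State \textbf{if} $|x_t|>Ht$ and $t$ is not among the last $n+1$ steps of episode $k$ \textbf{then} $\tilde\theta_t\gets\vartheta_t$;
\State apply $u_t=K(\tilde\theta_t)x_t+\nu_t$ and observe $x_{t+1}$;
\EndFor
\end{algorithmic}
\end{algorithm}

Line 3, which we call the \emph{guard}, is our only change. \textbf{For $H=\infty$, Algorithm~\ref{alg} is the algorithm of~\cite{kim}.} Any finite $H$, such as $H=1$, will give $O(\sqrt T)$ regret.

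Let $h_t$ consist of $x_t$ and all states, inputs and samples before time $t$. Put $\cF_t=\sigma(\theta_*,h_t,\vartheta_t)$. The variables $(w_s,\nu_s)_{s\ge t}$ are independent of $\cF_t$.

\begin{rem}\label{rem:accept}
Our upper bounds do not need two further hypotheses of~\cite{kim}: that $\mathbf W'$ and $\mathbf W$ have the same extreme eigenvalues, and that a draw falls in $\cC$ with probability at least $1-\epsilon$. Our counterexample satisfies both. The latter probability has to be averaged over histories. It cannot be bounded below for almost every history, because when $z_{t-1}\ne0$, letting $|w_{t-1}|\to\infty$ leaves $P_t$ fixed and sends $\hat\theta_t$ to infinity.
\end{rem}

\section{Concentration Properties}

Assumptions~\ref{ass:noise}, \ref{ass:prior} and~\ref{ass:nu} are in force from now on. Unless stated otherwise, $H=\infty$ is allowed.

\subsection{The error in the preconditioned norm}

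Fix $h_t$, and use the coordinates $y=P_t^{1/2}(\theta-\hat\theta_t)$. By~\eqref{eq:hess}, the sampler becomes ordinary ULA for a potential whose Hessian lies between $mI$ and $MI$.

\begin{lem}\label{lem:ula}
In these coordinates, the density $q$ of $\tilde\mu_t$ satisfies
\[
\int e^{m|y|^2/4}q(y)\,dy\le e^D,\qquad q(y)\ge ce^{-C|y|^2},
\]
where $c$ and $C$ depend only on $m$, $M$ and $D$.
\end{lem}

Gaussian bounds of this type are known for discretized diffusions~\cite{lemaire,li}. Appendix~\ref{app:ula} gives a direct proof. The lower bound shows that acceptance is rare only when $\mu_t(\cC)$ is small, and Bayes' rule makes that unlikely. This leads to the following estimate, proved in Appendix~\ref{app:beta}.

\begin{prop}\label{prop:beta}
Let $\beta_t=|\vartheta_t-\hat\theta_t|_{P_t}+|\theta_*-\hat\theta_t|_{P_t}$. For all $t,p\ge1$,
\[
\E\beta_t^p\le C_p/p_1(\cC),
\]
where $C_p$ depends only on $p$, $m$, $M$ and $D$.
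\end{prop}

\subsection{A polynomial bound on the state}

We say that the state has \emph{polynomial growth} if there is an $r\ge1$ such that
\begin{equation}\label{eq:poly}
\|x_t\|_p\le C_pt^r\qquad\text{for all }t,p\ge1 .
\end{equation}

\begin{prop}\label{prop:poly}
If $H<\infty$ or $M_\rho=1$, then~\eqref{eq:poly} holds with $r=3$.
\end{prop}

The proof, in Appendix~\ref{app:poly}, is the only place where the guard is needed. Theorem~4.3 of~\cite{kim} asserts~\eqref{eq:poly} for $H=\infty$. Its proof bounds $|\tilde\theta_t-\theta_*|_{P_t}$ at every $t$ as if $\tilde\theta_t$ had been drawn at time $t$. In fact it was drawn at time $t_k$, and $P_t$ can be exponentially larger than $P_{t_k}$.

\subsection{Growth of the preconditioner and the parameter error}

The next result needs no bound on the state. It is proved in Appendix~\ref{app:excite}.

\begin{prop}\label{prop:excite}
For all $k,p\ge1$, we have $\E[\lambda_{\min}(V_{t_k})^{-p}]\le C_pk^{-p}$.
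\end{prop}

If $t$ lies in episode $k$, then $t\le3k^2$ and
\[
\Delta_t:=|\tilde\theta_t-\theta_*|\le(\beta_{t_k}+\beta_t)\,\lambda_{\min}(V_{t_k})^{-1/2}.
\]
Propositions~\ref{prop:beta} and~\ref{prop:excite} and the Cauchy--Schwarz inequality give the first claim below. The second follows because $\sum_t\E\Delta_t^8<\infty$.

\begin{cor}\label{cor:error}
For all $t,p\ge1$, we have $\|\Delta_t\|_p\le C_pt^{-1/4}$. Moreover, $\Delta_t\to0$ almost surely.
\end{cor}

\section{Regret Bound}

We can now state the main result and its consequences for the unchanged algorithm. Both are proved in Appendix~\ref{app:regret}.

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{ass:noise}, \ref{ass:prior} and~\ref{ass:nu} hold, and let $H<\infty$. Then Algorithm~\ref{alg} satisfies $\sup_t\|x_t\|_p<\infty$ for every $p\ge1$, and
\[
R(T)\le\E|\cR_T|\le C\sqrt T\qquad\text{for all }T\ge1 .
\]
The expected number of times the guard acts, over the infinite horizon, is finite.
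\end{thm}

\begin{cor}\label{cor:orig}
Under the same assumptions, let $H=\infty$.
\begin{enumerate}
\item[(a)] If~\eqref{eq:poly} holds, in particular if $M_\rho=1$, then $R(T)\le C\sqrt T$ for all $T$.
\item[(b)] In every case, for each $\delta>0$ there is an event $\Omega_\delta$ of probability at least $1-\delta$ such that $\E[|\cR_T|\mathbf 1_{\Omega_\delta}]\le C_\delta\sqrt T$ for all $T$.
\end{enumerate}
\end{cor}

The exceptional event in (b) cannot be removed.

\begin{thm}\label{thm:counter}
Let $n=n_u=1$ and $Q=R=1$. Let $w_t\sim\mathcal N(0,1)$. Let $\nu_t\sim\mathcal N(0,1)$ at the last step of each episode, and $\nu_t=0$ otherwise. Take
\[
p_1=\mathcal N\big((G,1),\lambda^{-1}I_2\big),\qquad S=2G,\qquad\rho=1/2,\qquad M_J=G^3,
\]
where $G$ is a sufficiently large absolute constant and $\lambda\ge6$ is arbitrary. Then, for $H=\infty$,
\[
R(T)\ge e^{\sqrt T}\qquad\text{for all sufficiently large }T .
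\]
Moreover, $\E\mu_t(\cC)$ and $\E\tilde\mu_t(\cC)$ are at least $1-C/\lambda$ for all $t$, with $C$ absolute.
\end{thm}

The proof is in Appendix~\ref{app:counter}.

\section{Concluding Remarks}

The $O(\sqrt T)$ rate rests on a bounded error in the preconditioned norm, one unit of excitation per episode, and a quadratic excess cost. The accuracy of the Langevin approximation plays no role. Since only~\eqref{eq:step} is used, Theorem~\ref{thm:main} remains true when each run of the chain is a single step of size $\bar\gamma$. The proof does need the ability to drop a bad sample before its episode ends. We have not optimized the constants, and ours depend at least exponentially on the dimension when $M_\rho>1$.

\appendix
\numberwithin{equation}{section}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:lip}}\label{app:lip}

On $\cC$ we have $|P^*(\theta)|\le M_J/\lambda_{\min}(\mathbf W)$, so $K$ is bounded too. Let $\theta,\theta'\in\cC$ have Riccati solutions $P,P'$, and put $L=A+BK(\theta)$. Apply~\eqref{eq:ric} to both parameters with $u=K(\theta)x$, and subtract. Since $|A'+B'K(\theta)-L|\le C|\theta-\theta'|$, we obtain
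\[
P'-P\preceq L^\top(P'-P)L+C|\theta-\theta'|I\preceq\big(\rho^2|P'-P|+C|\theta-\theta'|\big)I .
\]
The same bound holds for $P-P'$ by symmetry. Hence $|P'-P|\le C|\theta-\theta'|/(1-\rho^2)$. The formula for $K$ and the bound $R+B^\top PB\succeq R$ then show that $K$ is Lipschitz. \qed

\subsection{Proof of Lemma~\ref{lem:ula}}\label{app:ula}

Write $\gamma=\gamma_t$, $N=N_t$ and $F(y)=U_t(\hat\theta_t+P_t^{-1/2}y)-U_t(\hat\theta_t)$. The chain is
\[
\xi_0=0,\qquad\xi_{j+1}=\Phi(\xi_j)+\sqrt{2\gamma}\,W_j,\qquad\Phi(y)=y-\gamma\nabla F(y).
\]
Put $a=1-\gamma M$ and $b=1-\gamma m$, so that $1/2\le a\le b<1$. By~\eqref{eq:hess}, the Jacobian of $\Phi$ lies between $aI$ and $bI$. Thus $\Phi$ is a bijection fixing $0$, and $a|y-y'|\le|\Phi(y)-\Phi(y')|\le b|y-y'|$.

\emph{Upper bound.} Let $E_j=\E e^{m|\xi_j|^2/4}$. A Gaussian integral and Jensen's inequality give
\[
E_{j+1}=b^{-D/2}\,\E e^{m|\Phi(\xi_j)|^2/(4b)}\le b^{-D/2}E_j^{\,b}\le e^{D(1-b)}E_j^{\,b}.
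\]
Since $E_0=1$, induction gives $E_j\le e^D$ for all $j$.

\emph{Lower bound.} Let $\phi_s$ be the density of $\mathcal N(0,sI_D)$. Suppose that $X$ has density at least $\kappa\phi_s(\cdot-v)$. The Jacobian determinant of $\Phi$ is at most $1$, so the density of $\Phi(X)$ at $y$ is at least
\[
\kappa\phi_s(\Phi^{-1}(y)-v)\ge\kappa\phi_s\big((y-\Phi(v))/a\big)=\kappa a^D\phi_{a^2s}(y-\Phi(v)).
\]
Adding the noise convolves this bound with $\phi_{2\gamma}$. By induction, the $j$-step transition density from $x$ is at least $a^{Dj}\phi_{s_j}(y-\Phi^j(x))$, where $s_j=2\gamma\sum_{i=0}^{j-1}a^{2i}$.

Take $j=\lceil\bar\gamma/(2\gamma)\rceil$. By~\eqref{eq:step}, $j\le N$ and $\bar\gamma/2\le j\gamma\le2\bar\gamma$. Hence $a^{2j}\ge1-2j\gamma M\ge1/2$ and $\bar\gamma/2\le s_j\le4\bar\gamma$. Applying the transition bound to the last $j$ steps, and then Jensen's inequality, we get
\[
q(y)\ge c\,\E e^{-C(|y|^2+|\xi_{N-j}|^2)}\ge c\,e^{-C|y|^2-C\E|\xi_{N-j}|^2}.
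\]
The upper bound shows that $\E|\xi_{N-j}|^2\le4D/m$. \qed

\subsection{Proof of Proposition~\ref{prop:beta}}\label{app:beta}

Given $h_t$, the laws of $\theta_*$ and $\vartheta_t$ are $\mu_t(\cdot\mid\cC)$ and $\tilde\mu_t(\cdot\mid\cC)$. In the coordinates $y$, let $\pi\propto e^{-F}$ be the density of $\mu_t$, let $\mathcal A$ be the image of $\cC$, and put $g(y)=e^{m|y|^2/4}$.

Since $m|y|^2/2\le F(y)\le M|y|^2/2$, we have $\pi\le Cg^{-2}$. By Lemma~\ref{lem:ula}, $g^{-1}\le Cq^\eta$ for some $\eta\in(0,1)$ depending only on $m,M,D$. Thus $\pi\le Cq^\eta g^{-1}$, and H\"older's inequality gives $\pi(\mathcal A)\le Cq(\mathcal A)^\eta$. Using Jensen's inequality in the first bound, we find
\[
\E_q[g^\eta\mid\mathcal A]\le\Big(\frac{e^D}{q(\mathcal A)}\Big)^\eta\le\frac C{\pi(\mathcal A)},\qquad
\E_\pi[g^\eta\mid\mathcal A]\le\frac{\int g\pi}{\pi(\mathcal A)}\le\frac C{\pi(\mathcal A)} .
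\]
As $|y|^p\le C_pg(y)^\eta$, it follows that $\E[\beta_t^p\mid h_t]\le C_p/\mu_t(\cC)$.

By Bayes' rule, the law of $h_t$ has density $\mu_t(\cC)/p_1(\cC)$ with respect to the law it would have if $\theta_*\sim p_1$. Therefore $\E[1/\mu_t(\cC)]=1/p_1(\cC)$. \qed

\subsection{Proof of Proposition~\ref{prop:poly}}\label{app:poly}

At every step,
\begin{equation}\label{eq:crude}
|x_{t+1}|\le M_\rho|x_t|+S|\nu_t|+|w_t| .
\end{equation}
This settles the case $M_\rho=1$. Now let $H<\infty$, fix $T$, and set
\[
Z=(\tr V_{T+1})^{1/2}>1,\qquad Y=1+HT+\sum_{t\le T}(\beta_t+|w_t|+|\nu_t|).
\]
By Proposition~\ref{prop:beta}, $\|Y\|_p\le C_pT$.

Call $t\le T$ \emph{exceptional} if $|z_t|^2_{V_t^{-1}}>Z$, or if $t$ is among the last $n+1$ steps of its episode. There are at most $2d$ times of the first kind, because
\[
\prod_{t\le T}\big(1+|z_t|^2_{V_t^{-1}}\big)=\frac{\det V_{T+1}}{\det V_1}\le Z^{2d}.
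\]
Any $\ell\ge1$ consecutive times meet at most $\sqrt{2\ell}+2$ episodes, so at most $C\sqrt\ell$ of them are exceptional.

At a time that is not exceptional, we claim that
\begin{equation}\label{eq:good}
|x_{t+1}|\le\rho|x_t|+CY\sqrt Z .
\end{equation}
If $|x_t|\le Ht$, this follows from~\eqref{eq:crude}. Otherwise the guard sets $\tilde\theta_t=\vartheta_t$. With $\tilde\Theta_t=[\tilde A\ \tilde B]^\top$, write
\[
x_{t+1}=\big(\tilde A+\tilde BK(\tilde\theta_t)\big)x_t+\tilde B\nu_t+(\Theta_*-\tilde\Theta_t)^\top z_t+w_t .
\]
The first term has norm at most $\rho|x_t|$. The third has norm at most $|\theta_*-\vartheta_t|_{P_t}|z_t|_{V_t^{-1}}\le\beta_t\sqrt Z$. This proves~\eqref{eq:good}.

Iterate~\eqref{eq:crude} at exceptional times and~\eqref{eq:good} at the others. Since $x_1=0$,
\[
\max_{t\le T}|x_t|\le CY\sqrt Z\sum_{\ell\ge0}\rho^\ell(M_\rho/\rho)^{C\sqrt\ell}\le CY\sqrt Z .
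\]
As $|z_t|\le C|x_t|+|\nu_t|$, we get $Z^2=d\lambda+\sum_{t\le T}|z_t|^2\le CTY^2Z$. Thus $|x_T|\le Z\le CTY^2$, and $\|x_T\|_p\le C_pT^3$. \qed

\subsection{Proof of Proposition~\ref{prop:excite}}\label{app:excite}

Consider an episode $j>n$, with last step $s=t_{j+1}-1$. At times $s-n,\ldots,s$ the gain is $K=K(\vartheta_{t_j})$, and only $\nu_s$ can be nonzero. Let $L=A_*+B_*K$ have characteristic polynomial $\sum_{i=0}^n\chi_iX^{n-i}$, with $\chi_0=1$. The $\chi_i$ are bounded because $|L|\le M_\rho$. By the Cayley--Hamilton theorem, $x_{s-n}$ cancels when we expand
\[
\omega:=\sum_{i=0}^n\chi_ix_{s-i}=w_{s-1}+\sum_{l=2}^n\Big(\sum_{i=0}^{l-1}\chi_iL^{l-1-i}\Big)w_{s-l}.
\]
Consequently the vector
\[
\zeta_j:=\sum_{i=0}^n\chi_iz_{s-i}=\begin{bmatrix}I&0\\K&I\end{bmatrix}\begin{bmatrix}\omega\\\nu_s\end{bmatrix}
\]
satisfies $\|\zeta_j\|_p\le C_p$. It is $\cF_{t_{j+1}}$-measurable. Given $\cF_{t_j}$, the vectors $\omega$ and $\nu_s$ are independent and centered, with covariances at least $\mathbf W$ and $\mathbf W'$. The block matrix has a bounded inverse, so $\E[\zeta_j\zeta_j^\top\mid\cF_{t_j}]\succeq cI$.

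By Cauchy--Schwarz, $\zeta_j\zeta_j^\top\preceq C\sum_{i=0}^nz_{s-i}z_{s-i}^\top$. Summing over episodes gives, for $k\ge2n+2$,
\[
\lambda_{\min}(V_{t_k})\ge ck-C|\Sigma_k|,\qquad
\Sigma_k=\sum_{n<j<k}\big(\zeta_j\zeta_j^\top-\E[\zeta_j\zeta_j^\top\mid\cF_{t_j}]\big).
\]
By~\eqref{eq:burk}, $\|\Sigma_k\|_{2p}\le C_p\sqrt k$. Markov's inequality yields $\Pr(\lambda_{\min}(V_{t_k})<ck/2)\le C_pk^{-p}$. Since $\lambda_{\min}(V_{t_k})\ge1$ always, the claim follows for every $k$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:orig}}\label{app:regret}

Let $H\in(0,\infty]$ and assume~\eqref{eq:poly}. By Proposition~\ref{prop:poly}, this covers both the theorem and part (a) of the corollary. Write $K_*=K(\theta_*)$, $P_*=P^*(\theta_*)$ and $\bar\rho=(1+\rho)/2$.

\emph{Moments.} By Lemma~\ref{lem:lip} and Young's inequality,
\begin{equation}\label{eq:loop}
|A_*+B_*K(\tilde\theta_t)|\le\rho+C\Delta_t\le\bar\rho+C'\Delta_t^{4r}.
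\end{equation}
Corollary~\ref{cor:error} and~\eqref{eq:poly} now give
\[
\|x_{t+1}\|_p\le\bar\rho\|x_t\|_p+C'\|\Delta_t\|_{8rp}^{4r}\|x_t\|_{2p}+C_p\le\bar\rho\|x_t\|_p+C_p .
\]
Hence $\sup_t\|x_t\|_p<\infty$. For finite $H$, the guard acts at most $\sum_t\Pr(|x_t|>Ht)\le C\sum_tt^{-2}$ times in expectation.

\emph{Regret.} Sum~\eqref{eq:ric}, for the true parameter, along the trajectory:
\[
\cR_T=\sum_{t\le T}|u_t-K_*x_t|^2_{R+B_*^\top P_*B_*}-|x_{T+1}|_{P_*}^2+\sum_{t\le T}\varepsilon_t,
\]
where $\varepsilon_t=2w_t^\top P_*\Theta_*^\top z_t+|w_t|^2_{P_*}-J(\theta_*)$. The $\varepsilon_t$ are martingale differences bounded in $L^2$, so $\E|\sum_{t\le T}\varepsilon_t|\le C\sqrt T$. The middle term has bounded expectation. Finally,
\[
\E|u_t-K_*x_t|^2\le C\|\Delta_t\|_4^2\|x_t\|_4^2+2\E|\nu_t|^2\le Ct^{-1/2}+2\E|\nu_t|^2,
\]
and only $O(\sqrt T)$ of $\nu_1,\ldots,\nu_T$ are nonzero. Thus $\E|\cR_T|\le C\sqrt T$.

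\emph{Part (b) of the corollary.} Run the algorithm with $H=\infty$. Almost surely, for all large $t$, the closed-loop matrix has norm at most $\bar\rho$, by~\eqref{eq:loop} and Corollary~\ref{cor:error}. Also $|w_t|+|\nu_t|\le t$ for all large $t$, by the Borel--Cantelli lemma. Hence $\sup_t|x_t|/t<\infty$ almost surely. Choose $H_\delta<\infty$ so that $\Omega_\delta=\{\sup_t|x_t|/t\le H_\delta\}$ has probability at least $1-\delta$. On $\Omega_\delta$, this run coincides with the run that uses threshold $H_\delta$ and the same randomness. Apply Theorem~\ref{thm:main} to the latter. \qed

\subsection{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

In this proof $c$ and $C$ are \emph{absolute} constants, independent of $G$ and $\lambda$. The meaning of ``large $k$'' may depend on $G$ and $\lambda$. We use the line of parameters that the optimal feedback cannot distinguish from $\theta_*$, which also underlies the lower bound of~\cite{simchowitz}.

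\emph{Step 1: two sets of admissible parameters.} For $\theta=(a,b)$, write $P=P^*(\theta)$, $K=K(\theta)$ and $L=L(\theta)=a+bK\in(-1,1)$. The scalar Riccati equation gives
\[
L=\frac a{1+b^2P},\qquad K=-bPL,\qquad P=\frac1{1-aL}=\frac{1+K^2}{1-L^2},\qquad\frac L{1+L^2}=\frac a{1+a^2+b^2}.
\]
On the box $\cB_0=\{|a|\le1/2,\ |b|\le1\}$, these imply $|L|\le1/2$, $P\le4/3$ and $|K|\le1$.

Let $\cB$ be the open disc of radius $1/2$ about $(G,1)$. On $\cB$, for large $G$, the last identity gives $|L|\le2/a\le1/4$, and differentiating it gives $|\nabla L|\le C/G^2$. Also $|K|=|L-a|/b\le CG$ and $P\le CG^2$ there.

Thus $\cB_0\cup\cB\subset\cC$ for large $G$. Moreover $p_1(\cB)=1-e^{-\lambda/8}>1/2$. Since $m=M=1$ and $D=2$, the bounds in Lemma~\ref{lem:ula} and Proposition~\ref{prop:beta} hold with absolute constants.

\emph{Step 2: the gain error.} Work on the event $\{\theta_*=(a_*,b_*)\in\cB\}$, which has probability greater than $1/2$. Put $K_*=K(\theta_*)$, $L_*=L(\theta_*)$ and $v(\theta)=(a+bK_*-L_*,\ b-b_*)$. Then
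\begin{equation}\label{eq:v}
(\theta-\theta_*)^\top(x,u)=v(\theta)^\top(x,\,u-K_*x).
\end{equation}
We have $|\theta-\theta_*|\le CG|v(\theta)|$ and $b\,(K(\theta)-K_*)=L(\theta)-L_*-v_1(\theta)$. With the bound on $\nabla L$, these give
\begin{equation}\label{eq:Kv}
|K(\theta)-K_*|\le C|v(\theta)|,\qquad\theta\in\cB .
\end{equation}

Let $K_j=K(\vartheta_{t_j})$ and $L_j=a_*+b_*K_j$. By Corollary~\ref{cor:error}, almost surely $\vartheta_{t_j}\to\theta_*$, $K_j\to K_*$ and $L_j\to L_*$. At the last step $s$ of episode $j$, we have $z_s-L_jz_{s-1}=(w_{s-1},K_jw_{s-1}+\nu_s)$. Set $\psi_j=(w_{s-1},\ \nu_s+(K_j-K_*)w_{s-1})$. By~\eqref{eq:v} and Cauchy--Schwarz,
\[
|\theta-\theta_*|^2_{P_{t_k}}\ge\sum_{j<k}\frac{(v(\theta)^\top\psi_j)^2}{1+L_j^2}\qquad\text{for all }\theta .
\]
The pairs $(w_{s-1},\nu_s)$ are i.i.d.\ standard normal vectors. By the strong law of large numbers,
\[
\frac1k\sum_{j<k}\frac{\psi_j\psi_j^\top}{1+L_j^2}\longrightarrow\frac{I_2}{1+L_*^2}\succ\frac{I_2}2 .
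\]
Taking $\theta=\vartheta_{t_k}$ and using~\eqref{eq:Kv}, we conclude that almost surely
\begin{equation}\label{eq:gain}
(K_k-K_*)^2\le C\beta_{t_k}^2/k\qquad\text{for all large }k .
\end{equation}

\emph{Step 3: information grows slowly.} Define $y_1=0$ and $y_{t+1}=y_t/2+|w_t|+2|\nu_t|$, so that $\|y_t\|_4\le C$. Almost surely $|L_j|\le1/2$ for all large $j$, and therefore $|x_t|\le1+y_t$ for all large $t$. Put $e_t=u_t-K_*x_t$, and let $j$ denote the episode containing $t$. By~\eqref{eq:gain}, almost surely for all large $t$,
\[
e_t^2+x_t^2/j\le X_t:=C(1+\beta_{t_j}^2)(1+y_t)^2/j+2\nu_t^2 .
\]
Hence $\sum_{t<t_k}(e_t^2+x_t^2/k)\le\Xi+\sum_{t<t_k}X_t$, where $\Xi$ does not depend on $k$ and is almost surely finite on $\{\theta_*\in\cB\}$. Proposition~\ref{prop:beta} and Cauchy--Schwarz give $\E\sum_{t<t_k}X_t\le Ck$. By Markov's inequality, there is an absolute $C_1$ such that the event
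\[
\mathcal E_k=\Big\{\theta_*\in\cB,\quad\sum_{t<t_k}(e_t^2+x_t^2/k)\le C_1k,\quad|\theta_*-\hat\theta_{t_k}|^2_{P_{t_k}}\le k\Big\}
\]
has probability at least $1/4$ for large $k$. This event is determined by $(\theta_*,h_{t_k})$.

\emph{Step 4: a destabilizing sample.} On $\mathcal E_k$, consider the parallelogram
\[
\Pi_k=\{(a,b):\ |a+bK_*-L_*|\le1/k,\ |b|\le1/k\}.
\]
It has area $4/k^2$ and lies in $\cB_0$ for large $k$. By~\eqref{eq:v}, for large $k$ every $\theta\in\Pi_k$ satisfies
\[
|\theta-\theta_*|^2_{P_{t_k}}\le C\lambda G^2+C\sum_{t<t_k}(x_t^2/k^2+e_t^2)\le Ck,
\]
and hence $|\theta-\hat\theta_{t_k}|^2_{P_{t_k}}\le Ck$. Since $\det P_{t_k}\ge1$, Lemma~\ref{lem:ula} shows that $\tilde\mu_{t_k}$ has density at least $ce^{-Ck}$ on $\Pi_k$. Conditioning on $\cC$ only increases this density. Thus, for an absolute $C_2$ and large $k$,
\[
\Pr(\theta_*\in\cB,\ \vartheta_{t_k}\in\cB_0)\ge ck^{-2}e^{-Ck}\ge e^{-C_2k}.
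\]
On this event $|K_k|\le1$, so $|L_k|\ge G-2\ge G/2$. The gain is held throughout the episode. Given $\cF_{t_k}$, the state $x_{t_k+k}$ therefore contains the independent summand $L_k^{k-1}w_{t_k}$, and so
\[
\E x_{t_k+k}^2\ge e^{-C_2k}(G/2)^{2k-2}.
\]
Fix $G$ so large that also $(G/2)^2\ge e^{C_2+2}$. For $t_{k+1}\le T<t_{k+2}$, we have $\sqrt T\le k+3$ and $R(T)\ge4G^{-2}e^{2k}-M_JT$. This exceeds $e^{\sqrt T}$ for large $T$.

\emph{Step 5: acceptance.} Let $\theta$ be drawn from $\mu_t$ or $\tilde\mu_t$, without rejection. Then $\E|\theta-\hat\theta_t|^2_{P_t}\le C$, by~\eqref{eq:hess} or Lemma~\ref{lem:ula} respectively. Proposition~\ref{prop:beta} and $P_t\succeq\lambda I$ give $\E|\theta-\theta_*|^2\le C/\lambda$. Also $\E|\theta_*-(G,1)|^2\le4/\lambda$. By Markov's inequality, $\Pr(\theta\notin\cC)\le\Pr(\theta\notin\cB)\le C/\lambda$. \qed

\end{document}
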